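# The Optimal Regret of Stochastic Keyword Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

An advertiser with a daily budget must decide each morning which search keywords to buy. We study the stochastic model of Netzer's thesis, in which the keyword frequencies and the distribution of the number of daily queries are unknown, and the only feedback is the day's total profit. The thesis asks how small the regret over $T$ days can be when the number of keywords $k$ is very large, and it leaves a gap between $T^{2/3}$ and $T^{3/4}$.

We show that the minimax regret is
$$\tilde\Theta\big(\min\{\sqrt{kT},\;T^{5/9}\}\big),$$
where the hidden factors are polylogarithmic in $T$ and in the maximal number of queries in a day. For days of polynomial length the regret is therefore below the earlier lower bound, which relies on exponentially long days. The $T^{5/9}$ lower bound holds even for an advertiser who knows the distribution of the day length and also observes its daily spend.

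# Chapter 1. Introduction

## 1.1 Search-Based Advertising

A search advertiser selects keywords and sets a daily budget. Matching queries are then bought, in order of arrival, until the budget runs out. A narrow selection leaves money unspent on quiet days. A broad selection lets poor queries displace good ones on busy days.

The right balance depends on traffic statistics that must be learned while the campaign runs. There may be far more keywords than days, so the main question is how fast the advertiser can learn at a rate that does not depend on the number of keywords.

## 1.2 Keyword Optimization in Search-Based Advertising

Rusmevichientong and Williamson [2] introduced adaptive keyword selection with known traffic statistics, unknown click-through rates and per-keyword feedback. Their algorithm buys a *prefix* of the keywords, sorted by profit-to-cost ratio.

Muthukrishnan et al. [3] studied the problem with known parameters. When the keyword proportions are fixed and the volume is random, they showed that a fractional prefix is optimal and that the profit may have several local maxima. DasGupta and Muthukrishnan [4] gave approximation and hardness results for general scenarios.

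The work closest to ours is the thesis of Netzer [1], supervised by Mansour. There both the proportions and the volume distribution are unknown, and only the daily profit is observed. The thesis states regret bounds of $O(\sqrt k\,T^{2/3}\log T)$ and $O(T^{3/4}\log T)$. For algorithms that play prefixes it gives a lower bound of $\Omega(\min\{\sqrt{kT},T^{2/3}\})$. We know of no later improvement in this model.

The length of a day matters to both sides of these results. The lower bound of [1] uses days of length exponential in $\min\{k,T^{1/3}\}$. The upper bounds cannot hold uniformly over all instances, since without a bound on the day length the minimax regret is linear (Appendix A).

## 1.3 Related bandit problems

With a budget of one query and a geometric day length, the model is assortment selection under multinomial logit choice. The profit is then unimodal, and Chen et al. [5] obtain regret $O(\sqrt T)$ independently of $k$. Our lower bound shows that this rate does not extend to the keyword problem.

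We use several known tools: barycentric spanners [6], successive elimination [7], elimination in approximately linear models [8], three-point search for concave bandits [9], and the lower-bound scheme of [10]. The telescoping estimator in Chapter 3 is in the spirit of multilevel Monte Carlo [11]. The smoothing argument in Chapter 5 adapts Bernoulli-part extraction from local limit theory [12].

## 1.4 Main results

Let $\mathrm{Reg}^*(T,k,M)$ be the minimax regret when a day has at most $M$ queries. It is measured in units of the budget times the largest profit, and the worst case includes the choice of budget.

**Theorem 1** *There are absolute constants $c,C>0$ such that, for all $k\ge2$, $T\ge C$ and $M\ge C\log T$,*
$$\frac{c}{\log T}\min\{\sqrt{kT},T^{5/9}\}\;\le\;\mathrm{Reg}^*(T,k,M)\;\le\;\min\{\sqrt{kT},T^{5/9}\}\,\log^C(MT).$$

The following intuition explains the exponent. Suppose the profit has $N$ nearly equal peaks, which must be compared to accuracy $\varepsilon$. Playing every peak costs regret $N/\varepsilon$. Alternatively, the advertiser can play in the valleys, which are only $1/N^2$ deep. A day spent there measures the difference between adjacent peaks with noise $1/N$, so this method costs $1/(N^3\varepsilon^2)$ in total. The two costs meet at $N=\varepsilon^{-1/4}$, and balancing them against $\varepsilon T$ gives $T^{5/9}$.

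Chapter 2 defines the model. Chapter 3 shows how to learn the local shape of the profit curve and derives the $\sqrt{kT}$ bound. Chapter 4 proves the $T^{5/9}$ bound, and Chapter 5 proves the lower bound. We do not optimize logarithmic factors or running time.

# Chapter 2. Online Stochastic Keyword Optimization

## 2.1 Model definition

We follow Section 3.1 of [1]. There are $k$ keywords with unit costs and known profits $1\ge\pi_1\ge\dots\ge\pi_k\ge0$. The daily budget $B$ is a known positive integer.

Each day, a length $m$ is drawn from an unknown distribution $P$ on $\{0,\dots,M\}$. Then $m$ independent queries arrive, each matching keyword $q$ with unknown probability $\lambda_q$, where $\sum_q\lambda_q\le1$.

Before the day starts, the advertiser fixes a policy $b\in[0,1]^k$. A query matching $q$ is *accepted* with probability $b_q$, independently of the others, and the first $B$ accepted queries are bought. The advertiser observes only $R\in[0,1]$, the day's profit divided by $B$.

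Let $f(b)=E[R]$ and $f^*=\max_b f(b)$. The *gap* of $b$ is $f^*-f(b)$. The regret is the expected sum of the gaps over $T$ days. The algorithm knows $T$ and $M$.

For the upper bounds, put $\ell=\lceil100\ln(2MT)\rceil$ and $d=200\ell$. We write $\tilde O(y)$ for a quantity of absolute value at most $\ell^Cy$, with $C$ an absolute constant. A threshold $\tilde O(y)$ in an algorithm means $\ell^Cy$, with $C$ large enough for the bounds established before that point.

A quantity is *negligible* if it is $\tilde O(e^{-\ell})$. We use polynomially many (in $T$) concentration events, each with negligible failure probability, and we assume that all of them hold. This adds $O(1)$ to the regret. All procedures stop when the horizon is reached.

## 2.2 Prefix policies

Define the *mass*, *value* and *average profit* of a policy by
$$x(b)=\sum_q\lambda_qb_q,\qquad v(b)=\sum_q\pi_q\lambda_qb_q,\qquad a(b)=v(b)/x(b),$$
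with $a(b)=0$ when $x(b)=0$. Let $g(x)=E\min\{B,\mathrm{Bin}(m,x)\}/B$.

The *prefix at position* $s\in[0,k]$ accepts keywords $1,\dots,\lfloor s\rfloor$, and accepts the next keyword with probability $s-\lfloor s\rfloor$. Write $V(y)$ and $F(y)$ for the value and the expected profit of a prefix of mass $y$.

**Claim 2** *We have $f(b)=a(b)g(x(b))$, where $g$ is nondecreasing and concave with $g(0)=0$. Also $f(b)\le F(x(b))$. If $b\le b'$ coordinatewise and $x(b)>0$, then*
$$|f(b')-f(b)|\le2\,\frac{x(b')-x(b)}{x(b)}.$$

**Proof:** Given the number of purchases, their profits are independent with mean $a(b)$. This gives the formula for $f$.

For fixed $m$, the derivative of $E\min\{B,\mathrm{Bin}(m,x)\}$ is $m\Pr[\mathrm{Bin}(m-1,x)<B]$, which is nonnegative and nonincreasing. A prefix maximizes the value among policies of a given mass. Finally, each of $a$ and $g$ lies in $[0,1]$ and changes by at most $(x(b')-x(b))/x(b)$. ∎

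Thus some prefix is optimal, as shown in [1].

A *chord* is a segment $b_t=(1-t)b_0+tb_1$, $t\in[0,1]$, between two prefixes $b_0\le b_1$. Write $x_t=x(b_t)$ and $a_t=a(b_t)$. The *growth* and the *width* of the chord are, respectively,
$$\frac{x_1-x_0}{x_0}\qquad\text{and}\qquad\frac{x_1-x_0}{x_0\sqrt{1-x_0}}.$$
Both are zero if $x_1=x_0$. The growth is at most the width.

**Claim 3** *On a chord of growth $\rho$, the function $a_t$ is $\rho$-Lipschitz, and $f(b_t)$ is a concave function plus a term in $[0,\rho^2]$. If the keywords in $b_1-b_0$ have profits in an interval of length $\gamma$, then $f(b_t)\ge F(x_t)-\gamma\rho$.*

**Proof:** Let $\Delta\in[0,1]$ be $a_0$ minus the average profit of $b_1-b_0$. Then $a_t=a_0-\Delta t\rho/(1+t\rho)$, which is $\rho$-Lipschitz. Hence
$$f(b_t)=\big[a_0g(x_t)-\Delta t\rho\,g(x_0)\big]+\Delta t\rho\Big(g(x_0)-\frac{g(x_t)}{1+t\rho}\Big).$$
The bracket is concave. The last factor lies in $[0,\rho]$, because $g(x_0)\le g(x_t)\le(1+t\rho)g(x_0)$. The final assertion follows from $V(x_t)-v(b_t)\le\gamma(x_t-x_0)$. ∎

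# Chapter 3. Solving the Online Problem

This chapter shows that on a chord of width $\rho$, the profit curve can be learned up to a low-degree polynomial as if the daily noise were $\rho$.

## 3.1 Polynomial approximation

**Lemma 4** ([6]) *Every compact subset of $\mathbb R^n$ contains a spanner: a set of at most $n$ points such that every point of the subset is a linear combination of them with coefficients in $[-1,1]$.*

Apply this to the vectors $(1,t,\dots,t^d)$ for $t$ in a compact set $A$. We obtain at most $d+1$ points, which we call the *nodes* of $A$. If a function is within $\eta$ of a degree-$d$ polynomial on $A$, then estimates of accuracy $\eta$ at the nodes give, by interpolation, a polynomial within $O(d\eta)$ of it on all of $A$.

For a given chord, call a day *long* if $mx_0\ge8\ell B$. By Chernoff's bound, each policy of the chord exhausts the budget on a long day, except with negligible probability.

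**Claim 5** *Consider a chord of width at most $\rho\le1$, and cut $[0,1]$ into $D=\lceil B\rho^2\rceil$ equal pieces. On each piece, $f(b_t)$ is within a negligible distance of a polynomial of degree $d$.*

**Proof:** We may assume $x_1>x_0$. It suffices to approximate each of $a_t$ and $g(x_t)$ with degree $d/2$. By the formula in Claim 3, the Taylor series of $a_t$ at $t=1/2$ converges geometrically, with ratio at most $1/3$.

Long days contribute a constant to $g$, up to a negligible error. Fix a length $m$ that is not long, and let $\bar x$ be the mass at the midpoint of the piece. Since $1-\bar x\ge(1-x_0)/(2D)$, on the piece we have
$$\chi:=\frac{(x_t-\bar x)^2}{\bar x(1-\bar x)}\le\frac{(x_1-x_0)^2}{2Dx_0(1-x_0)}\le\frac{x_0}{B}.$$
Thus $m\chi\le8\ell$.

Let $Z_1,\dots,Z_m$ be the acceptance indicators. Their likelihood ratio under mass $x_t$ relative to mass $\bar x$ is
$$\prod_{i=1}^m\Big(1+(x_t-\bar x)\frac{Z_i-\bar x}{\bar x(1-\bar x)}\Big).$$
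Expand it in powers of $x_t-\bar x$. Under mass $\bar x$ the terms are orthogonal, and the term of degree $j$ has second moment $\binom mj\chi^j\le(8\ell)^j/j!$. By Cauchy–Schwarz, the terms with $j>d/2$ contribute negligibly to the expectation of any $[0,1]$-valued function. ∎

## 3.2 Learning the shape of a chord

**Lemma 6** *Suppose the advertiser is given a chord, a bound $\rho\le1$ on its width, a compact set $A\subseteq[0,1]$, and an accuracy $\eta\in[1/T,\rho^2]$. By playing policies $b_t$ with $t\in A$ for $\tilde O(\rho^2/\eta^2)$ days, it can compute a function $K$ such that, for some polynomial $p$ of degree at most $d$,*
$$f(b_t)=K(t)+p(t)+\tilde O(\eta),\qquad p(t)=\tilde O(\eta/\rho)\qquad(t\in A).$$
*The bound on the number of days holds whatever the true width is.*

**Proof:** If $B\rho^2\le1$, estimate $f$ to accuracy $\eta/\rho$ at the nodes of $A$ and interpolate. Claim 5 gives the result. Assume from now on that $B\rho^2>1$.

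Days that exhaust the budget have $R$ close to $a_t$. If we truncate $R$ smoothly below this level, the budget no longer affects it, and its expectation becomes smooth in $t$. We first locate the level and then truncate at successively finer scales.

Let $\sigma=\sqrt{\ell/B}$. Let $R_t$ be the observation under $b_t$, and let $S_t$ be the profit of all accepted queries, divided by $B$. By Hoeffding's inequality, except with negligible probability, $R_t\le a_t+\sigma$, and $R_t\ge a_t-\sigma$ if the budget is exhausted. Therefore
$$\min\{S_t,a_t-\sigma\}\le R_t\le\min\{S_t,a_t+\sigma\}.\tag{1}$$
For $t\le t'$, couple the two days so that $S_t\le S_{t'}$. Then (1) gives
$$R_{t'}\ge R_t-2\sigma-\rho(t'-t).\tag{2}$$

For $i=0,\dots,J$, where $J=\lceil\log_2(\rho/\eta)\rceil$, put $h_i=\rho2^{-i}$ and $n_i=\lceil\ell h_i^2/\eta^2\rceil$. A *level-$i$ interval* is a closed dyadic interval $I\subseteq[0,1]$ of length $2^{-i}$ that meets $A$. Let $t_I=\max(I\cap A)$. Note that $\sum_i2^in_i=O(\ell\rho^2/\eta^2)$.

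*Step 1: locating the level.* For each $i$ and each level-$i$ interval $I$, play $t_I$ for $n_i$ days. Let $Y_I$ be the largest observation, and set
$$\hat a(t)=\max_I\big(Y_I-\rho|t-t_I|\big).$$
This function is $\rho$-Lipschitz, and $\hat a(t)\le a_t+\sigma$ by (1).

Except with probability $e^{-\ell}$, the value $Y_I$ is exceeded by a fresh day at $t_I$ with probability at most $\eta^2/h_i^2$. Condition on the data of this step. For $t\in I\cap A$ we have $\hat a(t)\ge Y_I-h_i$. So (2) gives, up to a negligible term,
$$\Pr[R_t>\hat a(t)+2\sigma+2h_i]\le\eta^2/h_i^2.$$
Integrating these tail bounds, for every $t\in A$,
$$E\big(R_t-\hat a(t)-2\sigma\big)_+=O\Big(h_J+\sum_i\frac{\eta^2}{h_i}+\frac{\eta^2}{\rho^2}\Big)=O(\eta).\tag{3}$$

*Step 2: truncated profits.* For a level-$i$ interval $I$, let $c_I=\hat a(t_I)-2\sigma-h_i$. Then $c_I\le a_t-\sigma$ throughout $I$. With $U_1,\dots,U_d$ independent and uniform on $[0,1]$, define
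$$\psi_I(y)=E\min\{y,\;c_I-h_i(U_1+\dots+U_d)\},\qquad H_I(t)=E\,\psi_I(R_t).$$
The function $\psi_I$ is within $dh_i$ of $\min\{y,c_I\}$ and is constant on $[c_I,\infty)$. Its $d$-th derivative is $(2/h_i)^d$-Lipschitz.

We claim that on $I$, the function $H_I$ is negligibly far from a polynomial of degree $d$. Long days contribute a constant, up to a negligible error. For other days, (1) lets us replace $\psi_I(R_t)$ by $\psi_I(S_t)$.

Given $m$, the variable $S_t$ is a sum of $m$ independent terms whose law is affine in $t$. Each differentiation in $t$ selects one term and takes a finite difference of $\psi_I$, with step at most $1/B$ and total weight $x_1-x_0$. The $(d+1)$-st derivative of $E[\psi_I(S_t)\mid m]$ is therefore bounded by
$$\Big(\frac{m(x_1-x_0)}B\Big)^{d+1}\Big(\frac2{h_i}\Big)^d\le(8\ell\rho)^{d+1}\Big(\frac2{h_i}\Big)^d.$$
Since $I$ has length $h_i/\rho$, the Taylor remainder is at most $(16\ell)^{d+1}/(d+1)!$. This is negligible, which proves the claim.

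If $I'$ is the parent of $I$, then $|c_I-c_{I'}|\le3h_i$, so $|\psi_I-\psi_{I'}|=O(dh_i)$. Play each node of $I\cap A$ for $n_i$ days, average $(\psi_I-\psi_{I'})(R)$, and interpolate. This estimates $H_I-H_{I'}$ within $\tilde O(\eta)$ on $I\cap A$. At the root, the same procedure with $\psi_{[0,1]}(R)$ gives a polynomial within $\tilde O(\eta/\rho)$ of $H_{[0,1]}$ on $A$.

For each $t\in A$ fix a level-$J$ interval $I(t)$ containing it. Add the estimates along the path from the root to $I(t)$. This gives a known function $K_1$ with
$$H_{I(t)}(t)=K_1(t)+p(t)+\tilde O(\eta).$$
Here $p$ is the polynomial approximating $H_{[0,1]}$ minus its estimate, so $p=\tilde O(\eta/\rho)$ on $A$.

*Step 3: the remainder.* Let $e(t)=E[R_t-\psi_{I(t)}(R_t)]=f(b_t)-H_{I(t)}(t)$. We have
$$0\le y-\psi_{I(t)}(y)\le\big(y-\hat a(t)-2\sigma\big)_++4\sigma+(d+2)\eta.$$
If $\sigma\le\eta$, then (3) gives $e(t)=\tilde O(\eta)$, and we take $K=K_1$.

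Otherwise, truncate $R_t-\psi_{I(t)}(R_t)$ at $4\sigma+(d+2)\eta$. By (3), this changes its mean by $O(\eta)$. So $\lceil\ell\sigma^2/\eta^2\rceil$ days at a point $t$ estimate $e(t)$, and hence $f(b_t)-p(t)$, within $\tilde O(\eta)$.

Do this at the nodes of the part of $A$ in each piece of Claim 5, and let $K$ be the piecewise interpolant. This takes $\tilde O(B\rho^2\sigma^2/\eta^2)=\tilde O(\rho^2/\eta^2)$ days. ∎

## 3.3 A small number of keywords

**Theorem 7** *There is an algorithm with regret $\tilde O(\sqrt{kT})$.*

**Proof:** Assume $k\le T$. For each keyword $q$ and $0\le j\le\ell$, take the chord between positions $q-1+(2/3)^{j+1}$ and $q-1+(2/3)^j$. It satisfies
$$x_1-x_0\le\min\{x_0/2,\,1-x_0\}\le x_0\sqrt{1-x_0},$$
so its width is at most $1$.

Place $T+1$ equally spaced points on each chord. Dropping an acceptance probability below $(2/3)^\ell$ changes $f$ by at most $M(2/3)^\ell\le1/T$. By Claim 2, some point therefore has gap $O(1/T)$.

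Run phases with $\eta=1,1/2,\dots$, as long as $\eta\ge\sqrt{k/T}$. In each phase, apply Lemma 6 with $\rho=1$ to the surviving points of each chord. This estimates all their profits within a known error $\tilde O(\eta)$. Discard the points whose estimates fall below the best by more than twice this error.

The best point always survives, and the survivors have gap $\tilde O(\eta)$. Each phase lasts $\tilde O(k/\eta^2)$ days and costs $\tilde O(k/\eta)$. After the last phase, play any survivor. The total regret is $\tilde O(\sqrt{kT})$. ∎

# Chapter 4. Bucket Policies

We now remove the dependence on $k$. As in [1], we group keywords into buckets. Our buckets depend on sampled frequencies as well as on profits, and we also learn the structure inside each bucket.

Set
$$w=1/\lceil T^{1/9}\rceil,\qquad\varepsilon=w^4,\qquad n=w^{-5}.$$
The goal is regret $\tilde O(n)$. We may assume that $1/w$ exceeds any fixed power of $\ell$ that we need, since otherwise $T=\tilde O(1)$.

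Delete the keywords of profit at most $1/T$, which lowers $f^*$ by at most $1/T$. Merge keywords of equal profit. We may assume $f^*\ge\varepsilon$, since otherwise every algorithm has regret at most $\varepsilon T\le n$. Fix an optimal prefix and let $x^*$ be its mass.

## 4.1 Sampling the keywords

A *grid* consists of positions $s_0\le\dots\le s_{n'}$, with $n'\le n+1$, and known numbers $1\ge\theta_0\ge\dots\ge\theta_{n'}\ge\theta_0/2$. The keywords between $s_{i-1}$ and $s_i$ must have profits in $[\theta_i,\theta_{i-1}]$. Let $X_i$ be the unknown mass of the prefix at $s_i$.

**Lemma 8** *With regret $\tilde O(n)$, the advertiser can construct $\tilde O(1)$ grids. One of them, the good grid, satisfies $X_0\le x^*\le X_{n'}\le4x^*$ and, for some $\delta=\tilde O(w^5x^*)$,*
$$|X_j-X_i-\delta(j-i)|\le\ell^2\delta\sqrt{j-i}\qquad(i<j).\tag{4}$$

**Proof:** Let *class* $c$ consist of the keywords with profits in $(2^{-c-1},2^{-c}]$. There are at most $1+\log_2T$ classes.

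Under any policy, class $c$ contributes at most twice the expected profit of the prefix ending with that class. Indeed, that prefix makes at least as many purchases as the policy makes from the class, and each is worth more than $2^{-c-1}$. So one of these prefixes has expected profit at least $f^*/\ell$. Play each of them for $n$ days, and let $\varphi$ be the largest empirical mean. Chernoff's bound gives $f^*/(2\ell)\le\varphi\le2f^*$.

Fix a class starting at position $s_0$, and a position $z$ in it. Let $X_0$ and $X$ be the corresponding masses, and let $\kappa=(X-X_0)/X$. To *probe* $z$, play $\beta$ times the prefix at $z$, where $\ln(1/\beta)$ is uniform on $[0,\Lambda]$ and $\Lambda=\ln(2M)$.

The probe *succeeds* if $0<BR\le2^{-c}$. In that case exactly one query was bought, and the profit identifies its keyword $q$. We then draw a uniform position in $(q-1,\min\{q,z\}]$. Given success, the mass of the prefix at this position is uniform on $[X_0,X]$.

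For $1\le m\le M$, the probability that exactly one query is accepted is
$$\frac1\Lambda\int_{e^{-\Lambda}}^1mX(1-\beta X)^{m-1}\,d\beta=\frac{(1-\frac X{2M})^m-(1-X)^m}{\Lambda}\ge\frac{1-(1-X)^m}{2\Lambda}.$$
So a probe succeeds with probability at least $\kappa g(X)/(2\Lambda)$. When $X\ge x^*$, this is at least $\kappa f^*/(2\Lambda)$.

Probe $z$ until there are $n$ successes or $\lceil\ell n/\varphi\rceil$ days have passed. Each day costs at most $f^*$, so the regret is $\tilde O(n)$. The sorted sample positions, together with $s_0$ and $z$, form a grid. Its labels are $\theta_0=2^{-c}$ and $\theta_i=\pi_{\lceil s_i\rceil}$ for $i\ge1$.

Suppose $X\ge x^*$. If $\kappa n\ge\ell$, Chernoff's bound gives at least $\min\{n,10\kappa n\}$ samples. Hence $n'\ge\kappa n/\ell$ in every case, and
$$\delta:=(X-X_0)/n'\le\ell X/n.$$
Given $n'$, the differences $X_i-X_{i-1}$ are distributed as independent exponential variables normalized to have sum $X-X_0$. Bernstein's inequality gives (4) when $n'>\ell^2$, and (4) is trivial otherwise.

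For each class, start with $z$ at the end of the class. Repeat the construction $\ell$ times, each time moving $z$ to the median sample, and stop if there is no sample.

Consider the class containing the optimal position, where $X_0\le x^*$ and initially $X\ge x^*$. While $X>4x^*$, we have $\kappa\ge3/4$, so there are $n$ samples. Their median has mass in the middle half of $[X_0,X]$, and hence in $(x^*,13X/16]$. Since $x^*\ge f^*/M\ge1/(MT)$, some repetition has $X\in[x^*,4x^*]$. ∎

In the good grid, let $i^*$ be the last index with $X_{i^*}\le x^*$. By (4) and Claim 2, its prefix has gap $\tilde O(w^5)$.

## 4.2 Forming the buckets

In each grid, put two indices in the same *bucket* if they agree in both
$$\lfloor\theta_i/(w\theta_0)\rfloor\qquad\text{and}\qquad\big\lfloor\sqrt{(n'-i)w^3}\big\rfloor.$$
The buckets are intervals of indices, and there are $\tilde O(1/w)$ of them in total. Any indices $l\le r$ in one bucket satisfy
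$$\theta_l-\theta_r\le w\theta_0,\qquad(r-l)^2\le4(n'-l)w^{-3}\le8w^{-8}.\tag{5}$$
In particular, all masses in the bucket of $i^*$ are $x^*(1+\tilde O(w))$.

We next trim the buckets. In each one, mark both ends and every $w^{-3}$-th index. There are $\tilde O(w^{-2})$ marks. By (4) and Claim 2, the marks enclosing $i^*$ have gap at most a known number $\Delta_0=\tilde O(w^2)$.

For $\eta=1,1/2,\dots$, as long as $\eta\ge w^2$, play each surviving mark for $\ell/\eta^2$ days. Discard those whose empirical mean is more than $2\eta+\Delta_0$ below the best. The marks enclosing $i^*$ survive, and every survivor has gap at most $4\eta+2\Delta_0$. This costs $\tilde O(w^{-4})$. The final estimates also give a number $u_0$ with
$$f^*\le u_0\le f^*+\tilde O(w^2).$$

Shrink each bucket to the interval $[l,r]$ between its first and last surviving marks, and delete it if it has none. Its chord joins the prefixes at $s_l$ and $s_r$. The bucket that contains $i^*$ is the *good bucket*. The algorithm does not know which bucket this is.

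**Claim 9** *The chord of the good bucket has width $\tilde O(w)$, and all its policies have gap $\tilde O(w^2)$.*

**Proof:** Note that $X_{n'}-X_l\le X_{n'}(1-X_l)\le4x^*(1-X_l)$.

If $n'-l\ge4\ell^4$, then (4) gives $\delta(n'-l)\le2(X_{n'}-X_l)$. By (4) and (5),
$$(X_r-X_l)^2=\tilde O\big(\delta^2(n'-l)w^{-3}\big)=\tilde O\big(w^2(x^*)^2(1-X_l)\big).$$
Otherwise $X_r-X_l=\tilde O(\delta)$, and the same bound follows from $(X_r-X_l)^2=\tilde O(\delta(X_{n'}-X_l))$.

Since $X_l\ge x^*/2$, the width is $\tilde O(w)$. Both ends have gap $\tilde O(w^2)$, so Claim 3 gives the second assertion. ∎

## 4.3 A linear model inside a bucket

The chord of the good bucket may lose about $w^2$, whereas we need accuracy $w^4$. We therefore use this chord only for measurement, and search for the optimum among much shorter chords, which we call *arms*. The gap of an arm is the smallest gap of a policy on it.

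**Lemma 10** *With regret $\tilde O(1/\varepsilon)$ per bucket, the advertiser can assign to each bucket a finite set of arms. Each arm has a known feature vector in $\mathbb R^{d+4}$ whose first coordinate is $1$. For a known $\varepsilon'\ge\varepsilon$ with $\varepsilon'=\tilde O(\varepsilon)$, the good bucket satisfies the following.*

1. *Every arm has growth at most $\sqrt{\varepsilon'}$.*
2. *The gaps of the arms are within $\varepsilon'$ of a single linear function of their features.*
3. *Some arm has gap at most $\varepsilon'$.*

**Proof:** Let $L=r-l$. If $L\le w^{-2}$, take the bucket's chord as its only arm. In the good bucket this chord has growth $\tilde O(w^3)$, and Claim 3 gives gap $\tilde O(w^4)$. Assume from now on that $L>w^{-2}$.

*Measurement.* Apply Lemma 6 to the bucket's chord $b_t$, with $A=[0,1]$, $\rho=\tilde O(w)$ and $\eta=\varepsilon$. This takes $\tilde O(w^{-6})$ days. If the running sum of $u_0-R$ exceeds $\tilde O(1/\varepsilon)$, abandon the bucket and give it no arms.

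By Azuma's inequality, this sum stays within $\tilde O(w^{-3})$ of the sum of $u_0-f$. So every bucket costs $\tilde O(1/\varepsilon)$, and by Claim 9 the good bucket is not abandoned.

The constructions below are carried out in every remaining bucket. We analyze them only in the good bucket, where Lemma 6 gives $K$ and $p$ with $p=\tilde O(w^3)$.

*Estimating the masses.* For $l\le i\le r$, put
$$t_i=\frac{i-l}L,\qquad y_i=x(b_{t_i}),\qquad\delta'=\frac{X_r-X_l}L,\qquad\xi=\lceil4\ell^2\sqrt L\rceil.$$
By (4), $\delta/2\le\delta'\le2\delta$ and $|X_i-y_i|\le\xi\delta'$. Also $\xi=\tilde O(w^{-2})$ and $\xi/L=\tilde O(w)$.

*From the chord to the prefixes.* Define the known numbers
$$W_i=\sum_{l<j\le i}\theta_j-t_i\sum_{l<j\le r}\theta_j.$$
By (5), $|W_i-W_{i-1}|\le w\theta_0$ and $|W_i|\le w\theta_0L$.

On $(X_l,X_r]$, compare the marginal profit $V'$ with the step function equal to $\theta_j$ on $(y_{j-1},y_j]$. Fix a level in $[\theta_r,\theta_l)$, and let $j$ be the last index with $\theta_j$ above it. The step function crosses this level at $y_j$, and $V'$ crosses it between $X_j$ and $X_{j+1}$. Integrating over levels, the $L_1$ distance between the two functions is at most $w\theta_0(\xi+1)\delta'$. Hence
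$$V(y_i)-v(b_{t_i})=\delta'W_i+\tilde O(w^4\theta_0x^*),\qquad\delta'W_i=\tilde O(w^2\theta_0x^*).$$

The function $v(b_t)$ is affine, is at least $\theta_0x^*/4$, and varies by a factor $1+\tilde O(w)$. Also $f(b_t)=f^*+\tilde O(w^2)$. So there are constants $\alpha,\beta=O(1/(\theta_0x^*))$ with
$$\frac{f(b_t)}{v(b_t)}=\alpha+\beta t+\tilde O\Big(\frac{w^2}{\theta_0x^*}\Big).$$
Policies of equal mass have expected profits proportional to their values, so $F(y_i)=f(b_{t_i})V(y_i)/v(b_{t_i})$. Combining these estimates,
$$F(y_i)=K(t_i)+G_i+\tilde O(\varepsilon),\qquad G_i:=p(t_i)+\delta'(\alpha+\beta t_i)W_i.\tag{6}$$

Markov's inequality for polynomials gives $\max|p'|\le2d^2\max|p|$ on $[0,1]$. Thus $G_i-G_{i-1}=\tilde O(w^3/L+w^6)$, and
$$G_j-G_i=\tilde O(\varepsilon)\qquad\text{whenever }|j-i|\le2\xi.\tag{7}$$

*The arms.* Clip all indices to $[l,r]$. Keep index $i$ if $K(t_j)\le K(t_i)+\tilde O(\varepsilon)$ for all $|j-i|\le2\xi$. Its arm is the chord between $s_{i-\xi}$ and $s_{i+\xi}$, with features
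$$(1,t_i,\dots,t_i^d,\;K(t_i),\;W_i,\;t_iW_i).$$
This chord has growth $\tilde O(w^3)$, which proves item 1.

The range of masses on the arm contains $y_i$ and lies in $[y_{i-2\xi},y_{i+2\xi}]$. By Claim 3, its best profit is at least $F(y_i)-\tilde O(\varepsilon)$. By Claim 2, its best profit is at most
$$\max_{|j-i|\le2\xi}F(y_j)+\tilde O(w^5).$$
By (6), (7) and the rule for keeping $i$, both bounds equal $K(t_i)+G_i+\tilde O(\varepsilon)$. This proves item 2.

Finally, choose $i$ with $y_i$ nearest to $X_{i^*}$. Then $F(y_i)\ge f^*-\tilde O(w^5)$, so (6) and (7) show that $i$ is kept. This proves item 3. ∎

## 4.4 Selecting an arm

**Theorem 11** *There is an algorithm with regret $\tilde O(T^{5/9})$, for every $k$ and $B$.*

**Proof:** The preceding stages cost $\tilde O(n+1/(w\varepsilon))=\tilde O(n)$. Put $\tau=1/(800(d+4))$. We run phases with $\eta=1,1/2,\dots$, as long as $\eta\ge\varepsilon'/\tau$. At the start of each phase:

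- we know a number $u$ with $\eta\le u-f^*\le3\eta$;
- in the good bucket a best arm has survived, and all surviving arms have gap at most $\eta$.

Initially $u=2$. Write $D(b)=u-f(b)$, and let $D(\mathcal A)$ be the minimum of $D$ on an arm $\mathcal A$.

*Evaluating a policy.* Play $b$ until the first day $j$ on which $\sqrt{\ell/j}\le\tau\hat D/2$, where $\hat D$ is $u$ minus the empirical mean. By Hoeffding's inequality, the result has relative error at most $\tau$, and the evaluation takes $O(\ell/(\tau D(b))^2)$ days. Each day costs at most $D(b)$, and $D(b)\ge\eta$. So evaluating any policy costs $\tilde O(1/\eta)$.

*Searching an arm.* Start with the interval $[0,1]$. Evaluate its three interior quartile points, and keep the half-length interval centered at the point with the smallest estimate. Repeat $\ell$ times, and return the smallest estimate seen.

Consider an arm $\mathcal A$ of the good bucket, with minimizer $t^*$, and write $D(t)$ for $D(b_t)$. Suppose that $t^*$ is discarded when the point $t$ is chosen. The next quartile point towards $t^*$ is $t'=(1-\alpha)t+\alpha t^*$ for some $\alpha\in[1/3,1]$. By the choice of $t$ and by Claim 3,
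$$(1-2\tau)D(t)\le D(t')\le(1-\alpha)D(t)+\alpha D(t^*)+\varepsilon'.$$
So $(1-6\tau)D(t)\le D(\mathcal A)+3\varepsilon'$. If $t^*$ is never discarded, the last chosen point satisfies the same inequality by Claim 2.

The search therefore returns $D(\mathcal A)$ with error at most $8\tau D(\mathcal A)+4\varepsilon'$. For a surviving arm this is at most $36\tau\eta$.

*One phase.* In every bucket that has arms, do the following.

1. Choose a spanner of the surviving arms' features, and search its arms.
2. Predict $D(\mathcal A)$ for every surviving arm, using the spanner coefficients.
3. Discard the arms whose prediction exceeds the smallest by more than $\eta/10$.
4. Search the arm with the smallest prediction.

In the good bucket, the predictions have error at most $38(d+4)\tau\eta\le\eta/20$. So a best arm survives, and all survivors have gap at most $\varepsilon'+\eta/5\le\eta/2$. The arm searched in step 4 has gap at most $\varepsilon'+\eta/10$.

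Let $\hat D$ be the smallest result of step 4 over all buckets. Every result is at least $(1-\tau)(u-f^*)$. Together with the good bucket's result, this gives $|\hat D-(u-f^*)|\le\eta/4$. Replacing $u$ by $u-\hat D+\eta$ establishes both conditions for the next phase.

There are $\tilde O(1/w)$ evaluations in all, so the phases cost $\tilde O(1/(w\varepsilon))=\tilde O(n)$. The policy that attained the last $\hat D$ has gap at most $\eta=\tilde O(\varepsilon)$. Playing it for the remaining days costs $\tilde O(\varepsilon T)=\tilde O(n)$. ∎

# Chapter 5. Stochastic Model Lower Bound

We build an instance with $N+1$ tied prefixes and then raise one of them. The change is confined to four keywords. A group of valuable keywords, which every good policy must buy, hides it in the total profit.

In this chapter profits are integers, and we normalize them at the end. We also let the advertiser observe the day's length and the number of purchases.

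## 5.1 Problem setting

Let $5\le N\le T^{1/9}$, and let $B=\lceil C_0\log T\rceil$ for a large constant $C_0$. A day has length $B$ or $8B$, each with probability $1/2$. Put
$$h(x)=\frac{360Nx}{1+x},\qquad x_i=\frac12+\frac i{4N}\quad(0\le i\le N).$$
The base instance $\Phi_0$ has $10N+2$ keywords. Any further keywords get frequency zero.

1. There are $8N+1$ *masks*, with profits $236N,236N+1,\dots,244N$ and equal frequencies summing to $1/2$.
2. There are $N$ *pairs*. Let $\bar\pi_i=360N/((1+x_{i-1})(1+x_i))$ be the slope of $h$ between $x_{i-1}$ and $x_i$. Pair $i$ has a low keyword of profit $\theta_i=\lfloor\bar\pi_i\rfloor-1$ and a high keyword of profit $\theta_i+3$. Their frequencies sum to $1/(4N)$ and give average profit $\bar\pi_i$.
3. There is one *filler*, of profit $1$ and frequency $1/4$.

Each pair keyword has frequency at least $1/(12N)$, and $0\le\theta_i-\theta_{i+1}\le55$. Let $b^i$ accept the masks and the first $i$ pairs. It has mass $x_i$ and value $h(x_i)$.

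For a small constant $c_0$, set
$$\zeta=\frac{c_0N^{3/2}}{B\sqrt T}\le\frac{c_0}{BN^3}.$$
For $1\le j<N$, the instance $\Phi_j$ moves frequency $\zeta$ from low to high in pair $j$, and from high to low in pair $j+1$.

## 5.2 Analysis of the daily profits

In all these instances, $E[R]$ is $v(b)$ on a day of length $B$ and at most $a(b)$ on a day of length $8B$. Thus $f\le(v+a)/2$. When $x\ge1/4$, equality holds up to $O(Ne^{-B/4})$.

In $\Phi_0$, define
$$\Gamma(b)=180N-\frac{v+a}2=\big(h(x)-v\big)\frac{1+x}{2x},$$
where the second form requires $x>0$. Let $i(b)$ be an index with $x_i$ nearest to the mass of $b$ in $\Phi_0$. Put
$$\mathrm{dist}(b)=\sum_{q\text{ in a pair}}|b_q-b_q^{i(b)}|,\qquad\mathrm{out}(b)=\sum_{q\text{ mask or filler}}\lambda_q|b_q-b_q^0|.$$
Call $b$ *reasonable* if $\mathrm{out}(b)\le1/40$. A reasonable policy has mass in $[0.475,0.775]$.

**Claim 12** *If $b$ is reasonable, then $\Gamma(b)\ge\mathrm{dist}(b)/(12N)$. Otherwise $\Gamma(b)\ge N/40$.*

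**Proof:** If $x<1/4$, then $b$ is not reasonable, and $(v+a)/2\le244N\cdot5/8$ gives the claim.

Assume $x\ge1/4$. Let $i=i(b)$ and $\tau=h'(x_i)\in[117N,160N]$. The keywords of $b^i$ have profits above $\tau$, and the others have profits below it. The distance from $\tau$ is at least $90(4/7)^3-2>14.7$ for pair keywords, and at least $76N$ for the masks and the filler. Direct calculation gives
$$h(x)-v=\sum_q\lambda_q|\pi_q-\tau|\,|b_q-b^i_q|-\frac{\tau(x-x_i)^2}{1+x}.$$

Let $y=\sum_{q\text{ in a pair}}\lambda_q|b_q-b_q^i|\ge\mathrm{dist}(b)/(12N)$. We bound the subtracted term in two cases.

- If $x\in[1/2,3/4]$, then $|x-x_i|\le\min\{1/(8N),\,y+\mathrm{out}(b)\}$, so the term is at most $13.4(y+\mathrm{out}(b))$.
- Otherwise $|x-x_i|\le\min\{1/4,\mathrm{out}(b)\}$, so the term is at most $40N\,\mathrm{out}(b)$.

In both cases $\Gamma(b)\ge h(x)-v\ge y+N\,\mathrm{out}(b)$. ∎

Say that $b$ has *type $j$* if it is reasonable and $i(b)=j$.

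**Claim 13** *In $\Phi_j$, every policy not of type $j$ has gap at least $2\zeta$.*

**Proof:** The mass of $b^j$ is unchanged and its value rises by $3\zeta$. So $f(b^j)\ge180N+2\zeta$. It remains to show that the policies not of type $j$ have $f\le180N$.

For $i\ne j$, the mass and value of $b^i$ are unchanged. For a reasonable $b$ with $i(b)\ne j$, the mass therefore changes by at most $\zeta\,\mathrm{dist}(b)$, and the value by at most $244N\zeta\,\mathrm{dist}(b)$. So $(v+a)/2$ changes by $O(N\zeta\,\mathrm{dist}(b))$, which is at most $\Gamma(b)$ for small $c_0$.

For an unreasonable $b$, note that the law of a day changes by at most $16B\zeta$ in total variation. So $f$ changes by $O(NB\zeta)$, which is at most $N/40$. ∎

## 5.3 Information theoretic bound

Let $\mathrm{KL}_j(b)$ be the relative entropy of one day's observation under $b$ in $\Phi_0$, with respect to the same observation in $\Phi_j$.

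**Lemma 14** *For every policy $b$,*
$$\sum_{j=1}^{N-1}\mathrm{KL}_j(b)\le O(B^2\zeta^2)\big(N^{-2}+N\Gamma(b)\big)+T^{-2}.$$

**Proof:** Even the full query sequence has relative entropy only $O(BN\zeta^2)$. With Claim 12, this settles unreasonable policies.

Let $b$ be reasonable, and write $b_j^+,b_j^-$ for its entries on the high and low keywords of pair $j$. Put
$$e_j=|b_j^+-b_j^-|+|b_{j+1}^+-b_{j+1}^-|+\frac{|b_j^+-b_{j+1}^+|}N+\frac1{N^2}.$$
Comparison with $b^{i(b)}$ gives $\sum_je_j^2=O(\mathrm{dist}(b)+N^{-2})$. By Claim 12, it suffices to prove
$$\mathrm{KL}_j(b)\le O(B^2\zeta^2e_j^2)+e^{-\Omega(B)}.\tag{8}$$

The likelihood ratio of a day lies between $(1-12N\zeta)^{8B}$ and $(1+12N\zeta)^{8B}$, and hence in $[1/2,2]$. Relative entropy is then at most a constant times the squared Hellinger distance $H^2(\mu,\mu')=\sum(\sqrt\mu-\sqrt{\mu'})^2$. We bound the latter.

*One purchase.* Write $\mathbf 1_z$ for a unit mass at $z$, and let $\partial_j=\mathbf 1_{\theta_j+3}-\mathbf 1_{\theta_j}$. Passing to $\Phi_j$ changes the measure $\sum_q\lambda_qb_q\mathbf 1_{\pi_q}$ by
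$$\omega=\zeta\Big[(b_j^+-b_j^-)\mathbf 1_{\theta_j}-(b_{j+1}^+-b_{j+1}^-)\mathbf 1_{\theta_{j+1}}+(b_j^+-b_{j+1}^+)\partial_j+b_{j+1}^+(\partial_j-\partial_{j+1})\Big].$$
The masses $x,x'$ of $b$ in the two instances satisfy $|x'-x|\le\zeta e_j$. The laws $\mu,\mu'$ of the profit of one purchase satisfy
$$\mu'-\mu=\frac{\omega-(x'-x)\mu}{x'}.\tag{9}$$

The masses are bounded away from $0$ and $1$, so the day length and the purchase count contribute $O(B\zeta^2e_j^2)$ to $H^2$. The count is at least $B/4$, except with probability $e^{-\Omega(B)}$. It remains to bound $H^2(\mu^{*n},\mu'^{*n})$ for $B/4\le n\le B$.

Replace $\mu$ by $\mu'$ one factor at a time. By the triangle inequality, it suffices to show that
$$H^2(\mu*Q,\mu'*Q)\le O(\zeta^2e_j^2)+e^{-\Omega(B)},\tag{10}$$
whenever $Q$ is a convolution of $n-1$ laws, each equal to $\mu$ or $\mu'$.

*Noise from the masks.* A reasonable policy accepts all but at most $N$ masks with probability at least $1/2$. Each mask so accepted has probability at least $1/(36N)$ under both $\mu$ and $\mu'$. Every integer in $[479N,481N)$ is a sum of two such profits in at least $5N$ ordered ways. So the law of a sum of two purchases contains the uniform law on these $2N$ integers as a mixture component of weight $1/130$.

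Up to a shift, this uniform law is that of $U+NZ$, where $U$ is uniform on $\{0,\dots,N-1\}$ and $Z$ is an independent fair bit. Group the factors of $Q$ in twos. Except with probability $e^{-\Omega(B)}$, at least $n_0=\lfloor B/10^4\rfloor$ groups use the uniform component.

Apart from a component of weight $e^{-\Omega(B)}$, the law $Q$ is therefore a mixture of translates of the law $\kappa$ of
$$U_1+U_2+U_3+N\cdot\mathrm{Bin}(n_0,1/2),$$
where the terms are independent and the $U_i$ are copies of $U$. By convexity of $H^2$, it suffices to prove (10) with $\kappa$ in place of $Q$.

*Smoothing.* Let $\kappa_0$ be the law of $U_1+N\cdot\mathrm{Bin}(n_0,1/2)$, and fix an integer $z\in[Nn_0/4,3Nn_0/4]$. Adjacent binomial probabilities have bounded ratios in and near this range. So $\kappa_0=\Theta(\kappa_0(z))$ within distance $250N$ of $z$.

The first difference of the law of $U$ is $(\mathbf 1_0-\mathbf 1_N)/N$. On $[z-244N,z]$ we thus have $\kappa=\Theta(\kappa_0(z))$, with first differences $O(\kappa_0(z)/N)$ and second differences $O(\kappa_0(z)/N^2)$. Since $0\le\theta_j-\theta_{j+1}\le55$, it follows that
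$$(\mu*\kappa)(z)=\Theta(\kappa_0(z)),\qquad(\omega*\kappa)(z)=O(\zeta e_j\kappa_0(z)).$$
By (9), $(\mu'*\kappa)(z)=(1+O(\zeta e_j))(\mu*\kappa)(z)$. The other values of $z$ have total probability $e^{-\Omega(B)}$ under both laws. This proves (10), and hence (8). ∎

## 5.4 The lower bound

**Theorem 15** *For $k\ge2$, large $T$ and $M\ge8\lceil C_0\log T\rceil$, every algorithm has regret $\Omega(\min\{\sqrt{kT},T^{5/9}\}/\log T)$ on some instance. This holds even if it observes the day length and the number of purchases. For $k\ge52$, it holds even if $P$ is known.*

**Proof:** For $k\ge52$, take $N=\min\{\lfloor(k-2)/10\rfloor,\lfloor T^{1/9}\rfloor\}$. We show that one of the instances has regret at least $\zeta T$. Dividing by the largest profit $244N$ then gives $\Omega(\sqrt{NT}/B)$.

Suppose the regret in $\Phi_0$ is at most $\zeta T$. Then the expected sum of $\Gamma$ over the $T$ days is at most $2\zeta T$. By the chain rule and Lemma 14, the relative entropy between the histories in $\Phi_0$ and $\Phi_j$, averaged over $j$, is at most
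$$O\Big(\frac{B^2\zeta^2T}{N^3}+B^2\zeta^3T\Big)+\frac1T=O\Big(c_0^2+\frac{c_0^3N^{9/2}}{\sqrt T}\Big)+\frac1T.$$
Since $N\le T^{1/9}$, this is $O(c_0^2)+1/T$. By Pinsker's and Jensen's inequalities, the average total variation distance is at most $1/4$.

In $\Phi_0$, the expected fraction of days of type $j$, averaged over $j$, is at most $1/(N-1)\le1/4$. So for some $j$, its expectation in $\Phi_j$ is at most $1/2$. By Claim 13, the regret in that instance is at least $\zeta T$.

For $2\le k<52$, use two keywords with profits $(2,1)$ and frequencies $(1/2,1/2)$. Let the day length be $8B$ with probability $1/2\pm\gamma$, where $\gamma=1/(8\sqrt T)$, and $B$ otherwise. Every policy has $f_++f_-\le v+a\le3$.

The policy $(1,0)$ has $f_+\ge3/2+\gamma/2$, and the policy $(1,1)$ has $f_-=3/2$. So the two gaps of every policy sum to at least $\gamma/2$. The two laws of the history are within total variation $1/2$, so one instance has regret $\Omega(\gamma T)=\Omega(\sqrt T)$. ∎

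Theorems 7, 11 and 15 together prove Theorem 1.

# Appendix A

Some dependence on $M$ is necessary.

**Claim 16** *If the support of $P$ is only required to be finite, the minimax regret is $\Omega(T)$, even with two keywords.*

**Proof:** Take $B=100$ and profits $(2,1)$. For $1\le j\le2\cdot201^T$, instance $j$ has frequencies $(\lambda,1-\lambda)$ with $\lambda=1000^{-j}$, and every day has length $50/\lambda$.

Under the policy $(1,\lambda/(1-\lambda))$, the average profit is $3/2$. The number of accepted queries has mean $100$ and variance at most $100$, so at least $95$ are bought in expectation. Thus $f^*>1.4$.

Let $y=b_2(1-\lambda)/(b_1\lambda)$, with $y=\infty$ if $b_1=0$. If $y\le1/10$, then $f\le mv/B\le1.05$. If $y\ge10$, then $f\le a\le12/11$. Hence each policy has $f>1.1$ in at most one instance.

The daily profit takes at most $201$ values. A deterministic algorithm therefore uses fewer than $201^T$ policies over all its possible histories. In at least half of the instances, all these policies have gap above $0.3$. Averaging over the algorithm's randomness completes the proof. ∎

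The example also shows why the discretization in Lemma 14 of [1] is not uniform over instances. When the last keyword is much more frequent than the rest of the prefix, an arbitrarily small change in its acceptance probability can change the profit by a constant.

# References

[1] Y. Netzer. *Keyword Optimization in Search-Based Advertising Markets.* M.Sc. thesis, supervised by Y. Mansour, Tel Aviv University.

[2] P. Rusmevichientong and D. P. Williamson. An adaptive algorithm for selecting profitable keywords for search-based advertising services. *EC*, 2006.

[3] S. Muthukrishnan, M. Pál and Z. Svitkina. Stochastic models for budget optimization in search-based advertising. *WINE*, 2007.

[4] B. DasGupta and S. Muthukrishnan. Stochastic budget optimization in Internet advertising. arXiv:1001.2735.

[5] X. Chen, Y. Wang and Y. Zhou. An optimal policy for dynamic assortment planning under uncapacitated multinomial logit models. arXiv:1805.04785.

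[6] B. Awerbuch and R. Kleinberg. Online linear optimization and adaptive routing. *Journal of Computer and System Sciences* 74, 2008.

[7] E. Even-Dar, S. Mannor and Y. Mansour. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. *JMLR* 7, 2006.

[8] T. Lattimore, C. Szepesvári and G. Weisz. Learning with good feature representations in bandits and in RL with a generative model. *ICML*, 2020.

[9] A. Agarwal, D. P. Foster, D. Hsu, S. M. Kakade and A. Rakhlin. Stochastic convex optimization with bandit feedback. arXiv:1107.1744.

[10] P. Auer, N. Cesa-Bianchi, Y. Freund and R. E. Schapire. The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing* 32(1), 2002.

[11] M. B. Giles. Multilevel Monte Carlo path simulation. *Operations Research* 56(3), 2008.

[12] B. Davis and D. McDonald. An elementary proof of the local central limit theorem. *Journal of Theoretical Probability* 8, 1995.
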